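# Sharp Limits on Estimating Heterogeneous Lag Effects in Complex Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how precisely lagged treatment effects can be estimated in the random coefficients distributed-lag model of de Chaisemartin and D'Haultfœuille (2025), in the worst case over designs. We assume bounded second moments, bounded treatment changes, no change before the panel starts, and that the share of never-switchers and the total weight of switchers are bounded away from zero. Suppose that there are $G$ groups and $K$ lags, and that switchers are observed for at least $\ell$ periods from their first switch. For a fixed lag $1\le k\le\min(K,\ell-1)$, and with switchers weighted by the size of their first switch, the minimax mean squared error is of order
$$G^{-1+k/\ell}\min(K,\ell,\log G)^{2k},$$
uniformly in $G$, $K$ and $\ell$. With unrestricted lags, the root-$G$ rate is thus not uniformly attainable at any panel length. We also obtain the exact order of the worst-case risk for every distribution of the size of the first switch. An average of ridge regressions attains all these rates, whereas the trimmed estimator proposed for unrestricted lags can miss them by a power of $G$.

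**Keywords:** difference-in-differences, complex design, distributed lags, minimax lower bounds.

## 1 Introduction

When a treatment takes many values and changes several times, event-study estimands mix the effect of the current treatment with those of its lags. To separate them, de Chaisemartin and D'Haultfœuille (2025, hereafter dCDH) combine parallel trends with a distributed-lag model whose coefficients vary freely across groups. They identify an average of each coefficient. In a fixed design with a finitely supported treatment, their estimator converges at the root-$G$ rate. For other designs they propose trimming, and they expect that the root-$G$ rate can be out of reach. Which rate is attainable is left open.

This paper answers that question in the worst case over designs with never-switchers and bounded treatment changes, under the conditions of Section 2. As in dCDH's event-study analysis, a group may follow any such path after its first switch.

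We consider two averages in particular. The first weights switchers by the size of their first switch. For the current treatment, this weighting removes the problem of small denominators and yields the root-$G$ rate. For lags, it does not. The best worst-case root mean squared error for lag $k\ge1$ is of order
$$G^{-\frac12\left(1-\frac k\ell\right)}\min(K,\ell,\log G)^{k}.$$
The exponent depends only on the ratio of the lag $k$ to the length of follow-up $\ell$. Knowing the number of lags $K$ saves at most a logarithmic factor. The lower bound already holds in designs with three nondecreasing treatment paths, one of which depends on $G$.

The second average is unweighted, as in dCDH. Its precision depends on the distribution of the size $X$ of the first switch. With unrestricted lags and $\ell=o(\log G)$, the root-$G$ rate is attainable uniformly over later treatment changes if and only if $E[X^{-2k-2}]<\infty$. Once $\ell$ is at least of order $\log G$, the condition becomes $E[X^{-2}\log^{2k}(e/X)]<\infty$.

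These results show that outcomes observed more than $k$ periods after the first switch improve the rate for lag $k$, although they are not needed to identify it. With unrestricted lags, dCDH's estimator gives them no weight, so no choice of the trimming threshold makes it rate-optimal in general.

This paper is related to the literature on correlated random coefficients (Chamberlain, 1992; Arellano and Bonhomme, 2012). Graham and Powell (2012) show that nearly singular regressor matrices make average effects irregular, and propose trimming. Sasaki and Ura (2021) and Chen, Jin and Ren (2026) obtain faster rates by exploiting the smoothness of effects in the determinant of that matrix. These papers consider a fixed design and do not use a lag structure. Weighting by the size of the treatment change is studied by de Chaisemartin et al. (2022). Averages of unit-level ridge regressions are proposed by Chernozhukov et al. (2026). The optimality of ridge under a quadratic bound is well known (Li, 1982; Donoho, 1994; Kwon and Sun, 2025), and Proposition 1 below adapts that argument to our model.

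Our contribution is to solve the resulting extremal problem over treatment paths, up to constants free of $G$, $K$ and $\ell$. It is classical that zeros inside the unit disk make Toeplitz matrices ill-conditioned (Böttcher and Grudsky, 2005). We need a two-sided bound for a single coordinate of the solution, which we have not seen elsewhere. Its proof uses the multiplicative measure of Mahler (1960) and polynomials studied by Suffridge (1976).

Section 2 describes the model and the parameters. Section 3 characterizes the minimax risk. Section 4 derives rates of convergence. All proofs are in the appendix.

## 2 Setup

### 2.1 Treatment and outcomes

We observe treatments $\mathbf D=(D_1,\dots,D_T)$ and outcomes $(Y_1,\dots,Y_T)$ for $G\ge2$ i.i.d. groups. The group index $g$ appears only when needed. Let $F$ be the first period at which the treatment changes, with $F=T+1$ for never-switchers. For switchers, let $X=|D_F-D_1|$. We write $\Delta$ for first differences and set $\Delta D_t=0$ for $t\le1$.

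**Assumption 1** *(Distributed lags and parallel trends)* For a known $K\le T-2$, there are constants $\gamma_t$ and a random vector $B=(\beta_0,\dots,\beta_K)'$ such that
$$\Delta Y_t=\gamma_t+\sum_{i=0}^K\beta_i\Delta D_{t-i}+\varepsilon_t,\qquad E[\varepsilon_t|\mathbf D]=0,\qquad t=2,\dots,T.$$

We stack these equations as $\Delta\mathbf Y=\Gamma+\mathbf MB+\boldsymbol\varepsilon$. This is dCDH's model when treatments do not change before the panel starts. The case $K=T-2$, which we call *unrestricted lags*, is that of their Section 4.3.1. In their Section 4.2, they discard the first $K$ equations. Our lower bounds then hold a fortiori.

**Assumption 2** *(Second moments)* $E\|B\|^2\le1$ and $E[\boldsymbol\varepsilon\boldsymbol\varepsilon'|\mathbf D]\preceq I$.

The first condition is a uniform version of dCDH's requirement that $E\|B\|^2<\infty$. Replacing the two bounds by other positive numbers changes only the constants below. The dependence of $B$ on $(\mathbf D,\boldsymbol\varepsilon)$ is unrestricted.

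### 2.2 Parameters of interest

Fix a lag $k\in\{1,\dots,K\}$ and a horizon $\ell\in\{k+1,\dots,T-1\}$. Let $a=(a_0,\dots,a_k,0,\dots,0)'$ be a unit vector with $a_k\neq0$, and let $\omega:(0,1]\to[0,1]$ be measurable. We study
$$\theta=\frac{E[W\,a'B]}{E[W]},\qquad W=\omega(X)\,1\{F-1+\ell\le T\},$$
with $W=0$ for never-switchers. The leading case is $a'B=\beta_k$. Up to scale, other vectors $a$ give the effect of any fixed counterfactual policy that started $k$ periods earlier. For instance, $\beta_0+\dots+\beta_k$ is the effect of a permanent unit increase.

We call $\theta$ *dose-weighted* if $\omega(u)=u$. These are the weights that dCDH's first normalized event-study effect assigns to $\beta_0$. We call $\theta$ *unweighted* if $\omega=1$. With unrestricted lags, dCDH's parameter $\overline\beta_k$ is the unweighted average of $\beta_k$ for $\ell=k+1$. It also equals that average for a larger $\ell$ whenever every switcher satisfies $F-1+\ell\le T$, as in all our lower bounds.

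### 2.3 Designs and risk

A design is a distribution $Q$ of $\mathbf D$. Fix $p\in(0,1/3]$.

**Assumption 3** *(Design)* $|\Delta D_t|\le1$ for all $t$, $P(F=T+1)\ge p$, and $E[W]\ge p$.

Never-switchers are also required by dCDH when lags are unrestricted. Let $\mathcal Q$ be the set of designs satisfying Assumption 3. For $Q\in\mathcal Q$, the minimax risk is
$$\mathcal R(Q)=\inf_{\widetilde\theta}\ \sup\ E[(\widetilde\theta-\theta)^2].$$
The supremum is over distributions that have design $Q$ and satisfy Assumptions 1 and 2. The infimum is over all estimators, which may depend on $Q$.

Unless stated otherwise, $c$, $C$ and the constants implicit in $\asymp$ are positive and depend only on $p$ and $(a_0,\dots,a_k)$. In particular, they do not depend on $G$, $T$, $K$, $\ell$, $\omega$ or the design. We do not track their dependence on $k$.

## 3 The minimax risk

### 3.1 Estimation in a given design

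Let $\widehat\Gamma$ be the average of $\Delta\mathbf Y_g$ over never-switchers, and define
$$\widehat B_g=(\mathbf M_g'\mathbf M_g+I/G)^{-1}\mathbf M_g'(\Delta\mathbf Y_g-\widehat\Gamma),\qquad \widehat\theta=\frac{\sum_gW_g\,a'\widehat B_g}{\sum_gW_g}.$$
We set $\widehat\theta=0$ if there is no never-switcher or if $\sum_gW_g=0$. The difficulty of a treatment path is measured by
$$r(\mathbf D)=a'(I+G\mathbf M'\mathbf M)^{-1}a=\max_{b\ne0}\frac{(a'b)^2}{\|b\|^2+G\|\mathbf Mb\|^2}.\tag{1}$$

**Proposition 1** *For every $Q\in\mathcal Q$,*
$$\mathcal R(Q)\asymp\frac1G+E[W^2r(\mathbf D)].$$
*Moreover, under Assumptions 1 and 2, $E[(\widehat\theta-\theta)^2]\le C\,\mathcal R(Q)$.*

Hence $\widehat\theta$, which does not use knowledge of $Q$, attains all the minimax rates below. The penalty $1/G$ is the same for every lag and every design.

### 3.2 The worst case over later treatment changes

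Let $s=G^{-1/2}$ and $\overline K=\min(K,\ell-1)$. For $u\in[s,1]$, define
$$\rho(u)=\min_{k\le n\le\overline K}\rho_n(u),\qquad \rho_n(u)=\max\left\{u^{1/(\ell-n)},\,(s/u)^{1/n}\right\},$$
$$N(u)=\min\left\{\overline K,\ 1+\frac{\min\{\log(1/u),\log(u/s)\}}{1+\log(1/\rho(u))}\right\},\qquad \Psi(u)=\frac su\left(\frac{N(u)}{\rho(u)}\right)^k,$$
where $n$ is an integer. For $u<s$, let $\Psi(u)=1$. Finally, for a distribution $\nu$ on $(0,1]$, let $\mathcal Q_\nu$ be the set of designs in $\mathcal Q$ under which $X\sim\nu$ conditional on $F-1+\ell\le T$.

**Theorem 1** *For every $\omega$ and $\nu$ such that $\mathcal Q_\nu$ is not empty,*
$$\sup_{Q\in\mathcal Q_\nu}\mathcal R(Q)\asymp\frac1G+\int\omega(u)^2\,\Psi(u)^2\,d\nu(u).$$
*The lower bound holds in a design where all switchers first switch at the same date and $0=D_1\le\dots\le D_T\le1$.*

The factor $s/u$ in $\Psi$ is the usual cost of dividing by a first switch of size $u$. Each lag multiplies that cost by $N(u)/\rho(u)$.

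To see where $\rho$ comes from, take $k=K=1$. Consider a policy that is phased in, with successive changes $u,u\eta,\dots,u\eta^{\ell-1}$. The effects $(\beta_0,\beta_1)=(s/u)(1,-\eta)$ shift $\Delta Y_F$ by $s$ and cancel at all later dates. With $G$ groups, they cannot be reliably distinguished from zero. Treatment changes are bounded if $u\eta^{\ell-1}\le1$, and effects are bounded if $s\eta/u\le1$. The largest such $\eta$ is $1/\rho(u)$.

The theorem rests on the following inequality. There, the coefficients of $x$ are a group's treatment changes from period $F$ onwards, and those of $b$ are its effects. We identify polynomials with their coefficient vectors.

**Lemma 1** *Let $u\in(0,1]$. Call a pair of real polynomials $(x,b)$ admissible if:*

- *$\deg x\le\ell-1$, $\deg b\le\overline K$ and $|x_0|=u$;*
- *all coefficients of $x$ and $b$ lie in $[-1,1]$;*
- *the first $\ell$ coefficients of the product $xb$ lie in $[-s,s]$.*

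*(i) Every admissible pair satisfies $\max_{d\le k}|b_d|\le C\,\Psi(u)$.*

*(ii) Some admissible pair satisfies $|a'b|\ge c\,\Psi(u)$. It can be chosen so that $x_i\ge0$ for all $i$, $\sum_ix_i\le1$, $\sum_i|b_i|\le1$, and only one of the first $\ell$ coefficients of $xb$ is nonzero.*

## 4 Rates of convergence

### 4.1 Dose-weighted effects

**Theorem 2** *If $\omega(u)=u$, then*
$$\sup_{Q\in\mathcal Q}\mathcal R(Q)\asymp G^{-1+k/\ell}\,\min(K,\ell,\log G)^{2k}.$$
*The lower bound holds in a design with three nondecreasing paths in $[0,1]$. It holds even if $\Gamma$ is known, $\sum_i|\beta_i|\le1$ almost surely, and $B$ is known to be an affine function of $\mathbf D$.*

For a fixed horizon, the rate is $G^{-1+k/\ell}$ for every $K\ge k$. Ruling out all lags beyond the $k$th therefore does not improve it. With unrestricted lags, the rate improves with $\ell$ until $\ell$ is of order $\log G$, and then remains at $(\log G)^{2k}/G$. By the last statement of the theorem, assuming that effects vary smoothly with the treatment path does not help.

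The least favorable design depends on $G$. Thus Theorem 2 does not contradict dCDH's root-$G$ result for a fixed, finitely supported design. It shows that at a fixed horizon, no estimator can make that result uniform over designs.

### 4.2 Unweighted effects

**Theorem 3** *Let $\omega=1$ and $\mathcal R_\nu=\sup_{Q\in\mathcal Q_\nu}\mathcal R(Q)$.*

*(i) Fix $T$, $K$, $\ell$ and $\alpha>0$, and let $\nu((0,u])=u^\alpha$. Define $J=\ell-\overline K$ and*
$$\kappa=\min\left\{\frac\alpha2\Big(1-\frac k\ell\Big),\ \ 1-\frac k\ell+\frac{(\alpha-2)J}{2\ell},\ \ 1\right\}.$$
*As $G\to\infty$, $\mathcal R_\nu\asymp G^{-\kappa}$ if $\alpha\neq2+2k/J$, and $\mathcal R_\nu\asymp(\log G)/G$ otherwise. Here the constants may also depend on $\ell$ and $\alpha$. The lower bound holds in a design that does not depend on $G$.*

*(ii) Fix any $\nu$, suppose that lags are unrestricted, and let $\ell$ and $T$ depend on $G$. If $\ell/\log G\to0$,*
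$$\mathcal R_\nu=O(1/G)\iff\int u^{-2k-2}\,d\nu(u)<\infty.$$
*If $\liminf\ell/\log G>0$,*
$$\mathcal R_\nu=O(1/G)\iff\int u^{-2}\log^{2k}(e/u)\,d\nu(u)<\infty.$$

Part (i) has three regimes. If $\alpha<2$, the risk is driven by groups whose data reveal almost nothing about their $k$th lag. If $2<\alpha<2+2k/J$, it is driven by groups with $X$ of order $G^{-J/(2\ell)}$. If $\alpha>2+2k/J$, the rate is parametric. As $\ell$ grows, $\kappa$ tends to $\min(\alpha/2,1)$, which no longer depends on the lag. Unlike in Theorem 2, we do not claim that these exponents are unchanged under bounded or smooth effects.

### 4.3 Trimmed estimators

Say that an estimator has a *short window* if it uses each group's outcomes only up to period $F_g+k$. It may use the whole treatment paths.

With unrestricted lags, dCDH's estimators of $\overline\beta_k$ have a short window. Indeed, the nonzero block of $\mathbf M$ is then lower triangular and invertible. The row of the Moore-Penrose inverse $\mathbf M^+$ corresponding to lag $k$ therefore involves only periods $F,\dots,F+k$. Their estimator of $\Gamma$ uses $(I-\mathbf M\mathbf M^+)\Delta\mathbf Y$, which involves only periods before $F$. The window remains short if the trimming threshold is chosen from the same data.

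**Proposition 2** *For every $\ell\ge k+1$, the worst-case mean squared error of any short-window estimator is at least:*

- *$c\,G^{-1/(k+1)}$ in the setting of Theorem 2;*
- *$c\,G^{-\min\{1,\alpha/(2k+2)\}}$ in the setting of Theorem 3(i), where $c$ may also depend on $\alpha$.*

For fixed $\ell>k+1$, the first bound exceeds the minimax risk by a power of $G$. So does the second if $\alpha<2k+2$. For example, take the second lag, ten periods of follow-up, and a uniformly distributed first switch. For the unweighted effect, the worst-case mean squared error of trimming is at least of order $G^{-1/6}$, whereas that of $\widehat\theta$ is of order $G^{-2/5}$.

## A Appendix

### A.1 Proof of Proposition 1

Let $v=(I+G\mathbf M'\mathbf M)^{-1}a$, $w=G\mathbf Mv$ and $V=E[W^2r(\mathbf D)]$. Then $a'\widehat B_g=w_g'(\Delta\mathbf Y_g-\widehat\Gamma)$, and
$$\mathbf M'w=a-v,\qquad\|\mathbf M'w\|\le1,\qquad\|v\|^2+G\|\mathbf Mv\|^2=\|v\|^2+\|w\|^2/G=r\le1.\tag{2}$$

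*Lower bound.* We use Le Cam's two-point argument. Suppose that two distributions of the sample have Kullback-Leibler divergence at most $1/2$, and that their values of $\theta$ differ by $d$. By Pinsker's inequality, the minimum of their densities has mass at least $1/2$. Since $y^2+(y-d)^2\ge d^2/2$ for all $y$, every estimator has mean squared error at least $d^2/8$ under one of them.

In all lower bounds we take $Y_1=0$, $\Gamma=0$, and $\boldsymbol\varepsilon\sim\mathcal N(0,I)$ independent of $(\mathbf D,B)$. Compare $B=0$ with $B=Wv/\sqrt V$. By (2), the latter satisfies $E\|B\|^2+G\,E\|\mathbf MB\|^2=1$. So Assumption 2 holds, and the divergence $G\,E\|\mathbf MB\|^2/2$ is at most $1/2$. The values of $\theta$ differ by $\sqrt V/E[W]\ge\sqrt V$. Hence $\mathcal R(Q)\ge V/8$.

Next, let $B=Za$, where $Z\sim\mathcal N(\mu,1/2)$ is independent of $\mathbf D$ and $\mu\in\{0,(2G)^{-1/2}\}$. Even if the $Z_g$ were observed, the divergence would be $1/2$. Hence $\mathcal R(Q)\ge1/(16G)$.

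*Upper bound.* Note that $|\theta|\le1/p$. Let $G_0$ be the number of never-switchers and $\overline{\boldsymbol\varepsilon}$ their average error. Let $\mathcal E=\{\sum_gW_g\ge pG/2,\ G_0\ge pG/2\}$. On $\mathcal E$,
$$|\widehat\theta-\theta|\le\frac2p\left(\Big|\frac1G\sum_gU_g\Big|+|\overline w'\overline{\boldsymbol\varepsilon}|\right),$$
where $U=W(w'\mathbf MB+w'\boldsymbol\varepsilon-\theta)$ and $\overline w=\sum_gW_gw_g/G$.

By (2), $E[U]=-E[Wv'B]$, so $E[U]^2\le V$. Also, $E[U^2]\le3(1+GV+p^{-2})$. Conditioning on all treatment paths gives
$$E[(\overline w'\overline{\boldsymbol\varepsilon})^21_{\mathcal E}]\le\frac2{pG}E\|\overline w\|^2\le\frac{2V}p.$$
Thus $E[(\widehat\theta-\theta)^21_{\mathcal E}]\le C(V+1/G)$.

Outside $\mathcal E$, $\widehat\theta$ is either zero or a convex combination of the switchers' $a'\widehat B_g$. By (2), its second moment given all paths is at most $\sum_g(2E[\|B_g\|^2|\mathbf D_g]+4G)$. Hoeffding's inequality, applied to the other $G-1$ groups, gives $P(\mathcal E^c|\mathbf D_g)\le Ce^{-cG}$. So $\mathcal E^c$ contributes at most $CG^2e^{-cG}$, which is $O(1/G)$. ∎

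### A.2 Proof of Lemma 1(i)

The claim is trivial if $u<s$ or $b=0$, so we exclude these cases. Write $\rho=\rho(u)\le1$, $\lambda=\log(1/\rho)$ and $\epsilon=\rho/20$. Let $f=xb$, and let $y$ be the sum of the terms of $f$ of degree below $\ell$. On $|z|\le1/2$, we have $|x|\le2$, $|b|\le2$ and $|y|\le2s$. Let $n_x$ and $n_b$ be the numbers of zeros of $x$ and $b$ in $|z|\le\epsilon$, counted with multiplicity.

*Step 1: the case $n_x+n_b\ge\ell$.* Both counts are then positive, because both degrees are below $\ell$. For $P\in\{x,b\}$, divide $P$ by $\prod_i(z-z_i)$, where the product is over its $n_P$ zeros in $|z|\le\epsilon$. The quotient has modulus at most $2\cdot4^{n_P}$ on $|z|=1/2$. By the maximum principle,
$$|P(z)|\le2(8\epsilon)^{n_P}<\rho^{n_P}\quad\text{for }|z|\le\epsilon.\tag{3}$$

Let $n=\max(n_b,k)$, so that $k\le n\le\overline K$. Applying (3) to $x$ at zero gives $u<\rho^{n_x}\le\rho^{\ell-n}$. Since $\rho\le\rho_n(u)$, this forces $\rho^n\le s/u$.

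If $n=k$, then $\Psi(u)\ge1$ and the claim holds. If $n=n_b$, then (3) gives $|b|\le s/u$ on $|z|\le\epsilon$. Cauchy's estimate yields $|b_d|\le(s/u)(20/\rho)^d$, and the claim holds again.

From now on, suppose that $n_x+n_b\le\ell-1$.

*Step 2: $f$ is small on a disk of radius proportional to $\rho$.* Write $f=f_1f_2$, where $f_2(z)=\prod_i(1-z/z_i)$ collects the zeros of $f$ with $|z_i|>\epsilon$. Then $\deg f_1\le\ell-1$. Since $f_2$ has at most $2\ell$ factors,
$$4^{-\ell}\le|f_2(z)|\le(9/4)^\ell\quad\text{for }|z|\le\epsilon/2.$$

The functions $f_1=f/f_2$ and $y/f_2$ share their first $\ell$ Taylor coefficients, and these determine $f_1$. Cauchy's estimates for $y/f_2$ thus give $|f_1|\le2s\,\ell\,4^\ell$ on $|z|\le\epsilon/2$. On that disk, $|f-y|\le4s\,\ell\,9^\ell\le2s\cdot18^\ell$.

Now $f-y$ vanishes to order $\ell$ at zero. By the Schwarz lemma, $|f-y|\le2s$ on the disk of radius $\delta=\epsilon/36=\rho/720$. Hence
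$$|f(z)|\le4s\quad\text{for }|z|\le\delta.\tag{4}$$

*Step 3: reflecting the zeros.* For $P\in\{x,b\}$, factor the polynomial $\zeta\mapsto P(\delta\zeta)$. Replace each factor $\zeta-\zeta_i$ with $|\zeta_i|<1$ by $1-\overline{\zeta_i}\zeta$, and call the result $O_P$. It has no zero in the open unit disk. Moreover, $|P(\delta\zeta)|\le|O_P(\zeta)|$ on the disk, with equality on the unit circle. Let $\mu_P=|O_P(0)|$, which is the Mahler measure of $P(\delta\,\cdot)$. By (4) and the maximum principle,
$$\mu_x\ge u,\qquad\mu_x\mu_b\le4s.\tag{5}$$

Let $m(\tau)=\log\max_{|z|=\tau}|P(z)|$ and $A_P=m(\delta)-\log\mu_P\ge0$. The function $m(\delta)-\log|O_P|$ is nonnegative and harmonic on the open unit disk, and it equals $A_P$ at zero. By Harnack's inequality, it is at least $A_P/3$ on $|\zeta|=1/2$. So $A_P\le3[m(\delta)-m(\delta/2)]$. By Hadamard's three-circles theorem, $m$ is convex in $\log\tau$. Therefore
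$$A_P\le3\log2\ \frac{m(1/2)-m(\delta)}{\log(1/(2\delta))}\le\frac{3\log(2/\mu_P)}{1+\lambda}.\tag{6}$$

The analytic function $\varphi=\log(O_P/O_P(0))$ vanishes at zero and has real part at most $A_P$. By Carathéodory's inequality, its Taylor coefficients have modulus at most $2A_P$. Expanding $e^{\pm\varphi}$ shows that the coefficients of order at most $k$ of $O_P/\mu_P$ and of $\mu_P/O_P$ are bounded by $C(1+A_P)^k$.

*Step 4: conclusion.* Let $b^*=\max_{d\le k}|b_d|\delta^d$. We bound it in three ways.

First, the polynomial $b(\delta\zeta)O_x(\zeta)$ has modulus at most $4s$ on the unit circle, so its coefficients are bounded by $4s$. Multiplying it by $1/O_x$ and using (5) and (6),
$$b^*\le C\,\frac su\left(1+\frac{\log(1/u)}{1+\lambda}\right)^k.$$

Second, $b(\delta\zeta)/O_b(\zeta)$ is bounded by one on the unit disk, and so are its Taylor coefficients. Multiplying it by $O_b$ gives $b^*\le C\mu_b(1+A_b)^k$. By (5), $\mu_b=(4s/u)e^{-\sigma}$ for some $\sigma\ge0$. Since $e^{-\sigma}(1+\sigma)^k$ is bounded, (6) yields
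$$b^*\le C\,\frac su\left(1+\frac{\log(u/s)}{1+\lambda}\right)^k.$$

Third, $O_b/O_b(0)$ is a product of at most $\overline K$ factors $1-\xi_i\zeta$ with $|\xi_i|\le1$. Its coefficients of order at most $k$ are thus bounded by $\overline K^k$. The previous multiplication then gives $b^*\le C(s/u)\overline K^k$.

Together, these bounds give $b^*\le C(s/u)N(u)^k$. Dividing by $\delta^k$ proves the claim. ∎

### A.3 Proof of Lemma 1(ii)

For $u\ge s$, write $\rho=\rho(u)$ and $N=N(u)$. Let $C_0\ge2k+2$ be a large constant. If $u<s$ or $N/\rho\le C_0$, take $x=u$ and $b=\min(1,s/u)z^k$.

In the remaining cases, we construct a pair with the required signs and sums such that $xb\equiv s$ modulo $z^\ell$ and
$$b_0=s/u,\qquad|b_d|\ge c_1(N/\rho)|b_{d-1}|\quad\text{for }1\le d\le k,\tag{7}$$
where $c_1>0$ depends only on $k$. For $C_0$ large enough, (7) implies $|a'b|\ge|a_kb_k|/2\ge c\,\Psi(u)$.

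*Case 1: $\rho>1/2$.* Then $N>k+1$. Let $n=\lfloor N\rfloor-1$. It satisfies $k\le n\le\overline K$, $n\ge N/3$ and $n\le\min\{\log(1/u),\log(u/s)\}$. Take
$$b=(s/u)(1-z/2)^n,$$
and let $x$ consist of the first $\ell$ terms of $u(1-z/2)^{-n}$. Then $x_i\ge0$, $\sum_ix_i\le u2^n\le1$, and $\sum_i|b_i|=(s/u)(3/2)^n\le1$. For $d\le k$,
$$|b_d/b_{d-1}|=\frac{n+1-d}{2d}\ge\frac n{2k^2},$$
which gives (7).

*Case 2: $\rho\le1/2$.* Let $q=e^{\mathrm i\pi/\ell}$. For $1\le j\le\ell-1$, define the Suffridge polynomial
$$S_j(z)=\prod_{d=1}^j(1+q^{2d-j-1}z)=\sum_{d=0}^jS_{j,d}z^d.$$
Comparing coefficients in the identity $(1+q^{-j}z)S_j(qz)=(1+q^jz)S_j(z/q)$ gives $S_{j,0}=1$ and
$$\frac{S_{j,d}}{S_{j,d-1}}=\frac{\sin(\pi(j+1-d)/\ell)}{\sin(\pi d/\ell)}>0,\qquad1\le d\le j.\tag{8}$$
Since $q^\ell=-1$, and $q^2,\dots,q^{2\ell}$ are the $\ell$th roots of unity,
$$S_j(z)S_{\ell-j}(-z)=\prod_{d=1}^\ell(1+q^{2d-j-1}z)=1\pm z^\ell.$$

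Let $n$ be the smallest index in $\{k,\dots,\overline K\}$ with $\rho_n(u)=\rho$. Let $\eta=1/\rho-1\ge1/(2\rho)$, and take
$$x(z)=u\,S_{\ell-n}(\eta z),\qquad b(z)=\frac su\,S_n(-\eta z).\tag{9}$$
Then $xb\equiv s$ modulo $z^\ell$, and $x_i\ge0$. Moreover,
$$\sum_ix_i\le u(1+\eta)^{\ell-n}=u\rho^{-(\ell-n)}\le1,\qquad\sum_i|b_i|\le\frac su\,\rho^{-n}\le1.$$
For $d\le k\le n$, we have $n+1-d\ge n/k$. By (8) and the bounds $2\min(\tau,1-\tau)\le\sin(\pi\tau)\le\pi\tau$ on $[0,1]$,
$$|b_d/b_{d-1}|\ge\frac{2\eta}{\pi k^2}\min(n,\ell-n).$$

To obtain (7), it remains to show that $N\le3k\min(n,\ell-n)$. Note that $\rho<1$ implies $u<1$ and $s/u<1$.

- If $n=\overline K$, then $N\le n$. Otherwise $\rho_{n+1}(u)\ge\rho$, whereas $u^{1/(\ell-n-1)}<\rho$. So $\log(u/s)\le(n+1)\log(1/\rho)$, and $N\le n+2$.
- If $n=k$, then $N\le\ell-1\le k(\ell-n)$. Otherwise $\rho_{n-1}(u)\ge\rho$, whereas $(s/u)^{1/(n-1)}<\rho$. So $\log(1/u)\le(\ell-n+1)\log(1/\rho)$, and $N\le\ell-n+2$.

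These two statements give the required bound. ∎

### A.4 Proof of Theorem 1

Consider a path with $F-1+\ell\le T$, and let $x_i=\Delta D_{F+i}$ for $0\le i<\ell$. Take any vector $b$ with $\|b\|^2+G\|\mathbf Mb\|^2=1$. The entries of $\mathbf Mb$ for periods $F,\dots,F+\ell-1$ are the first $\ell$ coefficients of $x(z)\sum_{i\le\overline K}b_iz^i$. These two polynomials therefore form an admissible pair with $u=X$. By (1) and Lemma 1(i),
$$r(\mathbf D)\le C\,\Psi(X)^2.\tag{10}$$
Proposition 1 gives the upper bound.

For the lower bound, set $D_1=0$ and let a group never switch with probability $p$. Otherwise, draw $u\sim\nu$ and set $F=T-\ell+1$. Let the subsequent changes be the coefficients of the polynomial $x$ from Lemma 1(ii), whose construction is measurable in $u$. Since $\mathcal Q_\nu$ is not empty, $(1-p)\int\omega\,d\nu\ge p$, so this design belongs to $\mathcal Q_\nu$.

The accompanying $b$ satisfies $\|b\|\le1$ and $\|\mathbf Mb\|\le s$. By (1), $r(\mathbf D)\ge(a'b)^2/2\ge c\,\Psi(u)^2$. We conclude by Proposition 1. ∎

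### A.5 Proof of Theorem 2

Let $h=s^{1/\ell}$ and $\Lambda=\min(K,\ell,\log G)$. The claimed rate is $s^2(\Lambda/h)^{2k}$.

For $u\ge s$, we have $\rho_n(u)^\ell\ge u\cdot(s/u)=s$, so $\rho(u)\ge h$. Also $N(u)\le C\Lambda$. For $u<s$, we have $u\Psi(u)\le s$. Thus $u\Psi(u)\le Cs(\Lambda/h)^k$ for all $u$. The upper bound follows from (10) and Proposition 1.

Next, we find $u\le2^{-1/4}$ such that $u\Psi(u)\ge cs(\Lambda/h)^k$.

- If $h\le1/e$, take $n=\max\{k,\min(K,\lfloor\ell/2\rfloor)\}$ and $u=h^{\ell-n}$. Then $\rho(u)=h$ and $N(u)\ge\min\{\overline K,\min(n,\ell-n)/2\}\ge c\Lambda$.
- If $h>1/e$, take $u=\sqrt s$. Then $1/\rho(u)\ge1\ge1/(eh)$ and $N(u)\ge\min\{\overline K,(\log G)/8\}\ge c\Lambda$.

Give probability $1/3$ to each of three paths starting from zero. The first never switches. The second jumps to one at period $T-\ell+1$ and stays there. From that same period, the third follows the changes $x$ of Lemma 1(ii) for this $u$. This design belongs to $\mathcal Q$.

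Compare $B=0$ with $B=(1-D_{T-\ell+1})b$. Both are affine in $\mathbf D$ and satisfy $\sum_i|\beta_i|\le1$. In the second case, $\mathbf MB=0$ on the first two paths and $\|\mathbf MB\|\le s$ on the third. So the divergence is at most $1/2$. The values of $\theta$ differ by
$$\frac{u(1-u)}{1+u}\,|a'b|\ge c\,u\Psi(u).$$
The two-point argument of Section A.1 concludes the proof. ∎

### A.6 Proof of Theorem 3

Again let $h=s^{1/\ell}$, so that $h^{2\ell}=1/G$. By Theorem 1, it suffices to evaluate $\int\Psi^2d\nu$.

*Part (i).* Since $1\le N\le\ell$, we have $\Psi^2\asymp\sum_{j=J}^{\ell-k}\phi_j^2$ on $[s,1]$, where
$$\phi_j(u)=\frac su\,\rho_{\ell-j}(u)^{-k}=\begin{cases}(s/u)^{1-k/(\ell-j)}&\text{if }s\le u\le h^j,\\ s\,u^{-1-k/j}&\text{if }h^j\le u\le1.\end{cases}$$
On each of these two intervals, $\phi_j(u)^2u^\alpha$ is proportional to a power of $u$. Its integral against $du/u$ is of the order of its larger endpoint value, multiplied by $\log G$ if that power is zero. The values at $u=s$, $u=h^j$ and $u=1$ are respectively
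$$h^{\alpha\ell},\qquad h^{2(\ell-k)+(\alpha-2)j},\qquad h^{2\ell}.$$

The first value also equals the contribution of $u<s$. Even with a logarithmic factor, it is negligible relative to the second value at $j=\ell-k$. The second value is largest at $j=\ell-k$ if $\alpha\le2$, and at $j=J$ if $\alpha\ge2$. This gives the exponent $\kappa$.

On $[h^j,1]$, the power is zero exactly when $\alpha=2+2k/j$, and the contribution is then of order $(\log G)/G$. If $j>J$, then $\kappa<1$ and this contribution is negligible. If $j=J$, then $\kappa=1$ and it dominates.

To obtain a design that does not depend on $G$, let $j=\ell-k$ if $\alpha\le2$, and $j=J$ otherwise. In the design of Section A.4, use the changes $x(z)=uS_j((u^{-1/j}-1)z)$. For $u\ge h^j$, this is (9) with $n=\ell-j$ and with $\rho_n(u)$ in place of $\rho$. The bounds following (9) give $r\ge c\,\phi_j(u)^2$ on $[h^j,u_0]$, for a small constant $u_0>0$. Integrating over that interval and applying Proposition 1 gives the stated lower bound.

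*Part (ii).* Here $\overline K=\ell-1$. Suppose first that $\ell/\log G\to0$, so that $h\to0$. For $u\ge h$, we have $\rho(u)\le\rho_{\ell-1}(u)=u$, and thus $G\Psi(u)^2\ge u^{-2k-2}$. Necessity follows by monotone convergence.

Conversely, any admissible pair satisfies $u|b_d|\le s+\sum_{i<d}|b_i|$ for $d\le k$. By induction, $|b_d|\le2^ds/u^{d+1}$. As in (10), $G\,r(\mathbf D)\le CX^{-2k-2}$, and sufficiency follows from Proposition 1.

Suppose now that $\liminf\ell/\log G>0$. For large $G$, $h$ is bounded away from zero and $\overline K$ is at least of order $\log G$. Hence, uniformly on $[s,1]$,
$$\rho(u)\asymp1,\qquad N(u)\asymp1+\min\{\log(1/u),\log(u/s)\},$$
with constants that also depend on this lower limit. It follows that $G\Psi(u)^2\le Cu^{-2}\log^{2k}(e/u)$ for all $u\in(0,1]$. For $u\ge\sqrt s$, the reverse inequality holds with another constant. Since $\sqrt s\to0$, both directions follow. ∎
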